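\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{{\bm 1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\renewcommand{\top}{{\mathrm{T}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{A Sharp Memory--Speed Law for Linear Initialization-Free Optimal Consensus Protocols over Balanced Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
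\maketitle

{\noindent\bf Abstract}: An optimal consensus protocol is initialization-free if, from every initial state, its trajectories stay bounded and its outputs converge to the minimizer of the aggregate cost. We ask how fast the state of such a protocol can converge when it must work on all weight-balanced digraphs with in-degrees at most one and algebraic connectivity at least $\lambda$. For identical linear time-invariant protocols with $n$ states per agent and one exchange per step, we prove that the convergence factor is at least $1-4n^2\lambda$ on \emph{every} graph, including the complete graph. Conversely, consider scalar strongly convex smooth costs with condition number $\kappa$, and let $n\geq C\kappa$. We construct a protocol of this kind whose factor on any fixed graph is at most $1-cn^2\lambda/\kappa^2$ once $\lambda$ is small enough, where $c$ and $C$ are absolute constants. Thus, for fixed $\kappa$ and $\lambda\to0$, the best attainable gap to one is of order $n^2\lambda$. Both bounds carry over to optimal output consensus of linear agents under the usual output regulation assumptions.

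\section{Introduction}

In optimal consensus, a network of agents must agree on the minimizer of a sum of privately known costs. Many fast algorithms for this task rely on a network-wide quantity that is conserved and has to be set correctly at the start \cite{kia,diging}. A single fault can then cause a permanent error. Proportional-integral schemes avoid this weakness \cite{freeman,wang,gharesifard,bin}.

Tang, Zhu and Lv \cite{tang} developed a discrete-time scheme of this type for weight-balanced digraphs, and embedded it in a controller for linear agents with disturbances. They recommend it for large networks with changing membership because it needs no initialization. In such a network, however, the algebraic connectivity $\lambda_2$ is not known, and the gains must be tuned to a lower bound $\lambda$ that may be very pessimistic. With the other data of order one, the tuning rule of \cite[Lemma 2]{tang} gives a step size of order at most $\lambda^{16}$. The algorithm is then slow even if the actual graph is well connected. It is natural to ask how much of this loss is forced, and whether a larger controller can recover it.

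Existing limitations do not answer this question. The lower bounds of \cite{scaman,svl} concern the worst graph of a class and do not depend on initialization. For linear iterations with a symmetric matrix, Sarlette \cite{sarlette} showed that local memory beyond one extra slot does not improve the guaranteed rate. Tegling, Bamieh and Sandberg \cite{tegling} showed that certain fixed consensus laws lose stability as the network grows. Closest to our question, Donato Ridgley, Freeman and Lynch \cite{ridgley} discuss a trade-off between recovery from arbitrary states and internal stability. That trade-off applies when one variable is transmitted and disappears with two.

This paper shows that on digraphs a price remains however many variables are transmitted, and determines its order. There are two contributions.
\begin{itemize}
\item An identical linear time-invariant protocol with $n$ states per agent and one exchange per step, which is initialization-free on all normalized balanced digraphs with $\lambda_2\geq\lambda$, has convergence factor at least $1-4n^2\lambda$ on every graph (Theorem~\ref{thm:lower}).
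\item The dependence $n^2\lambda$ is attained for the full cost class of \cite{tang}, up to a constant depending only on the condition number $\kappa$ (Theorem~\ref{thm:upper}). This holds for $n\geq C\kappa$, on each fixed graph, for all sufficiently small $\lambda$. Memory therefore buys a quadratic gain in speed.
\end{itemize}
To our knowledge, neither the bound nor the quadratic gain has appeared in the literature. Speed here refers to the whole state, as in the Lyapunov analysis of \cite{tang}. Remark~\ref{rem:visible} explains what this means for outputs and messages.

Section~\ref{sec:pre} collects the tools and Section~\ref{sec:form} states the problem. Section~\ref{sec:main} contains the two bounds. Section~\ref{sec:ex} revisits the generator of \cite{tang}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean or spectral norm and $\one$ for the all-one vector. The symbols $\Arg$, $\Log$ and fractional powers denote principal branches.

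\subsection{Graph theory}

A digraph $\G$ with $N$ nodes and weights $a_{ij}\geq0$ has the Laplacian $L$ given by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. It is weight-balanced if $\one^\top L=0$. Its algebraic connectivity $\lambda_2$ is then the second smallest eigenvalue of $(L+L^\top)/2$. For $N=1$ we set $\lambda_2=\infty$.

If in addition all in-degrees are at most one, then $I-L$ is doubly stochastic. Hence $|I-L|\leq1$, that is, $|Lv|^2\leq2v^\top Lv$. For $W=I-L/2$ this gives $|Wv|^2\leq|v|^2-v^\top Lv/2$. So, for $N\geq2$,
\begin{equation}\label{eq:W}
|Wv|\leq(1-\lambda_2/4)|v|\qquad\text{for all }v\perp\one .
\end{equation}

\subsection{Complex analysis}

We use two classical facts.

(F1) Let $|V|\leq R$, and let $h$ be a rational function with no poles and with $\re h\geq1$ on the disc $|\omega|\leq R$. Then $\re v^*h(V)v\geq|v|^2$ for all $v$. This is von Neumann's inequality \cite{neumann} applied to $(h-2)/h$.

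(F2) Let $h$ be analytic on $\mathbb{C}\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $\im h\leq0$ in the upper half-plane, $h(0^+)=1$ and $h(+\infty)=0$. Then $h(x)=\int(1+\nu x)^{-1}\,\mathrm{d}\Pi(\nu)$ for a probability distribution $\Pi$ on $(0,\infty)$. This is the representation of Stieltjes functions \cite[Chapter 7]{schilling}.

\section{Problem Formulation}\label{sec:form}

Agent $i$ has a cost $f_i\colon\R\to\R$, and $y^*$ is the minimizer of $\sum_if_i$. The first two assumptions are those of \cite{tang}, with the weights normalized.

\begin{ass}\label{ass:cost}
Each $f_i$ is $\underline l$-strongly convex with $\bar l$-Lipschitz gradient. We put $\kappa=\bar l/\underline l$.
\end{ass}

\begin{ass}\label{ass:graph}
The graph is strongly connected and weight-balanced, with in-degrees at most one.
\end{ass}

All costs and graphs below satisfy these assumptions. For $0<\lambda<1$, let $\GG(\lambda)$ be the set of graphs with $\lambda_2\geq\lambda$.

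A \emph{protocol of order $n$} is a time-invariant rule, the same for all agents, with state $\chi_i\in\R^n$ and output $y_i\in\R$. We restrict only its behavior on quadratic costs.

\begin{ass}\label{ass:linear}
For the costs $f_i(y)=\underline l(y-c_i)^2/2$, the stacked variables obey
\begin{equation}\label{eq:protocol}
\begin{split}
\chi(t+1)&=(I\otimes\sA_0+L\otimes\sA_1)\chi(t)+(I\otimes\sB_0+L\otimes\sB_1)\bm c,\\
y(t)&=(I\otimes\sC_0+L\otimes\sC_1)\chi(t)+(\sD_0I+\sD_1L)\bm c,
\end{split}
\end{equation}
with real coefficients that depend neither on the graph nor on $\bm c=(c_1,\dots,c_N)^\top$.
\end{ass}

The coefficients may depend on $\lambda$, $\underline l$ and $\bar l$, and may be arbitrarily large. The model allows one exchange of the entire state per step, together with local gradient or proximal evaluations. The state may include a physical plant and an observer.

A protocol is \emph{initialization-free on $\G$} if, for all costs and initial states, $\chi(t)$ is bounded and $y_i(t)\to y^*$ for every $i$. These are the two requirements imposed in \cite{tang}.

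The \emph{margin} $\delta(\G)$ is the supremum of those $\delta\in(0,1)$ for which, for all costs and initial states, $\chi(t)$ converges with error $O((1-\delta)^t)$. It is zero if there is no such $\delta$. The \emph{convergence factor} is $1-\delta(\G)$.

The problem is as follows. {\em Among the protocols of order at most $n$ that satisfy Assumption~\ref{ass:linear} and are initialization-free on all of $\GG(\lambda)$, how large can the margin be on a given graph?}

\section{Main Results}\label{sec:main}

We first bound the margin, then construct a generator that meets the bound, and finally attach the physical agents.

\subsection{A speed limit on every graph}

Put $\sA(\mu)=\sA_0+\mu\sA_1$, and define $\sB(\mu)$, $\sC(\mu)$, $\sD(\mu)$ likewise. As in \cite{vanscoy}, we study the protocol one Laplacian eigenvalue $\mu$ at a time. The first lemma shows that freedom from initialization forces an extra zero on a polynomial in two variables.

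\begin{lem}\label{lem:zero}
Let $0<R<1$. Suppose that a protocol of order $n$ satisfies Assumption~\ref{ass:linear} and is initialization-free on a family of graphs whose Laplacian eigenvalues cover the disc $|1-\mu|\leq R$. Then there are an integer $k\geq1$ and a real polynomial $P(a,b)$ of total degree at most $n$ such that
\begin{enumerate}
\item[(i)] $P(a,b)\neq0$ for $|a|<1$ and $|b|<R$;
\item[(ii)] $P(b,b)=(1-b)^k\prod_j(1-\zeta_jb)$, where the $\zeta_j\neq1$ are eigenvalues of $\sA_0$;
\item[(iii)] $P(1,b)$ is a nonzero polynomial divisible by $(1-b)^{k+1}$.
\end{enumerate}
\end{lem}

\pb Take $\chi(0)$ and $\bm c$ along an eigenvector of $L$ with eigenvalue $\mu$. Complex data are allowed by linearity. If $\mu\neq0$, the eigenvector has zero mean, so the output must tend to zero. For the eigenvector $\one$, the output must tend to the common value of the $c_i$. In both cases $\sA(\mu)$ is power bounded. By Abel's theorem, the rational function
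\[
\Gamma(\zeta,\mu)=\sD(\mu)+\sC(\mu)(\zeta I-\sA(\mu))^{-1}\sB(\mu)
\]
satisfies
\begin{equation}\label{eq:dc}
\lim_{\zeta\downarrow1}\Gamma(\zeta,0)=1,\qquad
\lim_{\zeta\downarrow1}\Gamma(\zeta,\mu)=0\quad\text{for }|1-\mu|\leq R.
\end{equation}

Since $\sA_0$ is power bounded, we may assume $\sA_0=\mathrm{diag}(I_{k_0},\sA')$ with $I-\sA'$ invertible. Boundedness under a constant input gives $\sB_0=\mathrm{col}(0,\sB')$. The limit of the output does not depend on the initial state, so $\sC_0=[0~~\sC']$.

Put $\zeta=1+\epsilon$ and $\mu=\tau\epsilon$, with $\tau$ fixed and small. Then
\[
\zeta I-\sA(\mu)=\begin{bmatrix}\epsilon(I-\tau\sA_{1,11})&O(\epsilon)\\O(\epsilon)&I-\sA'+O(\epsilon)\end{bmatrix}.
\]
Its inverse has upper left block $O(1/\epsilon)$, off-diagonal blocks $O(1)$, and lower right block $(I-\sA')^{-1}+O(\epsilon)$. The first blocks of $\sB(\mu)$ and $\sC(\mu)$ are both $O(\epsilon)$. Hence
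\begin{equation}\label{eq:ray}
\Gamma(1+\epsilon,\tau\epsilon)=\sD_0+\sC'(I-\sA')^{-1}\sB'+O(\epsilon)=1+O(\epsilon).
\end{equation}

Write $\Gamma=q/p$ in lowest terms, so that $p$ divides $\Delta=\det(\zeta I-\sA(\mu))$. Let $k$ be the order of vanishing of $p$ at $(1,0)$, as a polynomial in two variables. Both $\Delta$ and its restriction to $\mu=0$ have order $k_0$ there. Orders add under multiplication and cannot decrease under restriction. Therefore $p(\zeta,0)$ has a zero of order exactly $k$ at $\zeta=1$. The same argument for degrees shows that $p(\zeta,0)$ has degree equal to the total degree $n'\leq n$ of $p$. We normalize $p(\zeta,0)$ to be monic.

Since \eqref{eq:ray} holds for all small $\tau$, the polynomial $p-q=p(1-\Gamma)$ has order at least $k+1$ at $(1,0)$. By \eqref{eq:dc}, $q(1,\mu)\equiv0$. Coprimality then gives $p(1,\mu)\not\equiv0$, and $p(1,\mu)=(p-q)(1,\mu)$ is divisible by $\mu^{k+1}$. In particular $p(1,0)=0$, so $k\geq1$. Thus the polynomial
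\[
P(a,b)=a^{n'}p(1/a,\,1-b/a)
\]
satisfies (ii) and (iii).

Finally, $P$ divides $\det(I-J(a,b))$, where $J(a,b)=a\sA_0+(a-b)\sA_1$. For $|a|=1$ and $|b|\leq R$, the matrix $J=a\sA(1-b/a)$ has spectral radius at most one, so $|\mathrm{tr}\,J^t|\leq n$ for all $t$. By the maximum principle these inequalities persist for $|a|\leq1$, and so does the bound on the spectral radius. Since $J$ is homogeneous in $(a,b)$, its spectral radius is less than one for $|a|<1$ and $|b|<R$. This proves (i). \pe

For $R=1$, the three properties are incompatible by the local theory of stable polynomials; see \cite{knese}. We need a quantitative form of this fact. The extra zero contributes a phase of almost $\pi/2$, and the proof bounds how much of it the other factors can absorb.

\begin{lem}\label{lem:phase}
Let $0<R<1$ and $0<\delta\leq1$. If a real polynomial $P$ of total degree at most $n$ satisfies (i)--(iii) with $k\geq1$ and all $|\zeta_j|\leq1-\delta$, then $\delta\leq4n^2(1-R)$.
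\end{lem}

\pb Note that $n\geq k+1\geq2$. By (i), (iii) and Hurwitz's theorem, $P(1,b)\neq0$ for $|b|<R$. We may therefore factor
\[
P(1,b)=P(1,0)(1-b)^{k+1}\prod_j(1-v_jb),\qquad
P(a,b)=P(0,b)\prod_{j=1}^n(1-u_j(b)a),
\]
where $|b|<R$, $|v_j|\leq1/R$, $|u_j(b)|\leq1$ and $u_j(b)\neq1$. The multiset of the $u_j(b)$ depends continuously on $b$.

The two factorizations give two continuous arguments of $P(1,b)/P(b,b)$ on $|b|<R$. Both vanish at $b=0$, because the $u_j(0)$ are closed under conjugation and $P(1,0)/P(0,0)=\prod_j(1-u_j(0))>0$. Hence they agree:
\begin{equation}\label{eq:phase}
\begin{split}
&\Arg(1-b)+\sum_j\Arg(1-v_jb)-\sum_j\Arg(1-\zeta_jb)\\
&\qquad=\sum_{j=1}^n\big[\Arg(1-u_j)-\Arg(1-u_jb)\big].
\end{split}
\end{equation}

Put $\epsilon=\pi/2-\Arg(1-b)$. For $|u|\leq1$, $u\neq1$ and $|b|<1$, the number
\[
\frac{1-ub}{(1-u)(1-b)}=\frac1{1-u}+\frac1{1-b}-1
\]
has positive real part. By continuity from $u=b=0$, we get $\Arg(1-u)+\Arg(1-b)-\Arg(1-ub)\leq\pi/2$. So the right side of \eqref{eq:phase} is at most $n\epsilon$.

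Now let $b=|b|e^{-\mathrm{i}\phi}$ with $0\leq\phi\leq\pi/2$. Both sums on the left of \eqref{eq:phase} vanish at $\phi=0$, and each has at most $n-1$ terms. For $|vb|<1$,
\[
-\frac12\leq\frac{\partial}{\partial\phi}\Arg(1-vb)=\re\frac{vb}{1-vb}\leq\frac{|vb|}{1-|vb|}.
\]
We use the lower estimate for the $v_j$ and the upper one for the $\zeta_j$, and obtain
\[
\frac\pi2\leq(n+1)\epsilon+(n-1)\phi\Big(\frac1\delta-\frac12\Big).
\]

We have $\Arg(1-e^{-\mathrm{i}\phi})=(\pi-\phi)/2$, and the radius through $b$ stays at distance at least $\sin\phi\geq2\phi/\pi$ from $1$. Hence $\epsilon\leq\phi/2+\pi(1-|b|)/(2\phi)$ for $\phi>0$. Letting $|b|\uparrow R$ gives
\[
\frac\pi2\leq\frac{\pi(n+1)(1-R)}{2\phi}+\frac{n\phi}{\delta}.
\]
The choice $\phi=\pi\delta/(4n)$ yields $\delta\leq\frac8\pi n(n+1)(1-R)\leq4n^2(1-R)$. \pe

Let $1-\delta_0$ be the largest modulus of an eigenvalue of $\sA_0$ other than $1$, with $\delta_0=1$ if there is none.

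\begin{thm}\label{thm:lower}
Let $N\geq3$. Suppose that a protocol of order $n$ satisfies Assumption~\ref{ass:linear} and is initialization-free on every $N$-node graph in $\GG(\lambda)$. Then, on every graph $\G$,
\[
\delta(\G)\leq\delta_0\leq4n^2\big(\lambda+5/N^2\big).
\]
If the protocol is initialization-free on all of $\GG(\lambda)$, then $\delta(\G)\leq\delta_0\leq4n^2\lambda$.
\end{thm}

\pb On any graph, $\chi(t)=\one\otimes\sA_0^t\chi_0$ is a trajectory for $\bm c=0$. Since $\sA_0$ is power bounded, this gives $0\leq\delta(\G)\leq\delta_0$. We may assume $\delta_0>0$.

Put $R=(1-\lambda)\cos(\pi/N)$, so that $1-R\leq\lambda+5/N^2$. If $|1-\mu|\leq R$, then $(1-\mu)/(1-\lambda)$ is a convex combination $\sum_j\varrho_je^{2\pi\mathrm{i}j/N}$. With $Z$ the cyclic shift matrix,
\[
L=I-(1-\lambda)\sum_j\varrho_jZ^j-\frac\lambda N\one\one^\top
\]
is the Laplacian of an $N$-node graph in $\GG(\lambda)$, and it has the eigenvalue $\mu$. Lemmas~\ref{lem:zero} and~\ref{lem:phase} give the first claim. Letting $N\to\infty$ gives the second. \pe

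\begin{rem}\label{rem:visible}
The slow mode cannot be confined to an agent's private memory. Suppose the agents broadcast $\mathsf{O}\chi_i$, so that $\sA_1$ and $\sC_1$ vanish on $\ker\mathsf{O}$. Factor out the largest $\sA_0$-invariant subspace of $\ker\mathsf{O}\cap\ker\sC_0$. The quotient again has the form \eqref{eq:protocol}, and the proof, which uses only quadratic costs, applies to it. If $4n^2\lambda<1$, a mode $\zeta^t$ with $\zeta\neq1$ and $|\zeta|\geq1-4n^2\lambda$ therefore appears in the outputs or in the messages. We make no claim about the outputs alone.
\end{rem}

\subsection{Optimal signal generation with a quadratic gain}

The factor $n^2$ might look like an artifact of the proof. We now construct a generator that attains it.

Let $\e=c_0/\kappa$, where $c_0\leq1/8$ is a small absolute constant. Take an integer $m\geq2/\e$ with $m^2\lambda\leq1$, and set
\begin{equation}\label{eq:param}
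\theta=\e m\lambda,\qquad g=\e m\theta=\e^2m^2\lambda,\qquad\gamma=\frac1{4\kappa}.
\end{equation}
Then $2\theta\leq g\leq\e^2\leq\gamma/2$. The design has two components, and each gains one factor $m$.

\emph{A bank of averaging filters.} By (F2), there is a probability distribution $\Pi$ on $(0,\infty)$ with
\[
M_0(x):=(1+\sqrt x)^{-\e^2}=\int\frac{\mathrm{d}\Pi(\nu)}{1+\nu x}.
\]
For $j=1,\dots,m$, let $\nu_j$ be its quantile of order $(j-\frac12)/m$, and put
\[
\tau_j=\frac{\nu_j}{1+\nu_j},\qquad\varrho_j=\frac{(1+\nu_j)^{-1}}{\sum_k(1+\nu_k)^{-1}}.
\]
We run $m$ first-order dynamic averaging filters of the type in \cite{zhu}, with gains $\tau_j$. Together they imitate the fractional-order filter $M_0$, whose phase is almost zero. This permits a correction of initialization errors with bandwidth $\theta$ instead of $\lambda$. Approximating fractional filters by first-order sections is a classical idea \cite{oustaloup}.

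\emph{A chain of fast sections.} Define
\begin{equation}\label{eq:FH}
\begin{gathered}
\xi(r)=\frac{g-\theta}{r+g},\qquad Q(r)=\Big(\frac1m\sum_{k=1}^m\xi(r)^k\Big)^2,\\
F(r)=\frac{1-Q(r)}{r+\theta},\qquad H(r)=1-rF(r).
\end{gathered}
\end{equation}
We have $(r+\theta)^{-1}=\xi/((g-\theta)(1-\xi))$, and $1-\xi$ divides $1-Q$. So $F$ is a polynomial of degree $2m$ in $\xi$ without constant term. It follows that $H$ is a polynomial of degree $2m$ in $\xi$, with coefficients depending only on $m$ and $\e$. Also $H=1$ at $r=0$. The filter $H$ imitates the slow lag $\theta/(r+\theta)$, although all its poles are at $-g$.

For $V\in\{I,W\}$ and a signal $p_0(t)\in\R^N$, consider the chain
\[
(1+g)p_k(t)=Vp_k(t-1)+(g-\theta)p_{k-1}(t),\qquad k=1,\dots,2m.
\]
Let $F_V[p_0]$ and $H_V[p_0]$ be the signals obtained by replacing $\xi^k$ with $p_k$ in the two polynomials.

Write $\nabla\tilde f(z)=\mathrm{col}(\nabla f_1(z_1),\dots,\nabla f_N(z_N))$. The generator has output $z$ and is given by
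\begin{equation}\label{eq:gen}
\begin{split}
(1+\gamma)z(t)&=z(t-1)+\gamma Wo(t-1),\\
v(t)&=z(t)-\nabla\tilde f(z(t))/\underline l,\\
\eta_j(t)&=\eta_j(t-1)+\tfrac12\tau_jL\big(e(t-1)-\eta_j(t-1)\big),\qquad\eta=\textstyle\sum_j\varrho_j\eta_j,\\
e(t)&=H_W[v](t)+H_W[\eta](t),\\
o(t)&=v(t)-\tfrac12LF_W[v](t-1)+H_I\big[H_W[\eta]-\eta\big](t).
\end{split}
\end{equation}
Its state consists of the previous values of $z$, $o$, $e$, the $\eta_j$, and three chains. Hence its order is $7m+3$. Each step uses one exchange of the state and one gradient evaluation, and Assumption~\ref{ass:linear} holds.

We call \eqref{eq:gen} without its second line the \emph{linear part}, with input $v$. Let $a$ denote the unit delay, replace $W$ by a scalar $\omega$, and put
\[
s=1-a,\qquad b=a\omega,\qquad r=1-b.
\]
Then $aL/2$ becomes $r-s$. The third and fourth lines of \eqref{eq:gen} give $e-\eta=Me=Gv$, where
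\[
M=\frac{\sum_js/(s+\nu_jr)}{\sum_j1/(1+\nu_j)},\qquad
G=\frac{H(r)M}{1-H(r)+H(r)M}.
\]
Consequently
\begin{equation}\label{eq:T}
z=\frac{\gamma bT}{s+\gamma}\,v,\qquad T=H(r)+sF(r)+H(s)\big(G-H(r)\big).
\end{equation}
The key estimate is the following lemma, which is proved in the \textbf{Appendix}.

\begin{lem}\label{lem:freq}
Let $c_0$ be a sufficiently small absolute constant. Consider either of the cases
\begin{enumerate}
\item[(a)] $\rho=1$, $\vartheta=\theta$, $R=1-\lambda/4$;
\item[(b)] $\rho=(1+g)^{-1/2}$, $\vartheta=g$, $R=1-\sigma/4$, where $0<\sigma<1$ and $\lambda$ is sufficiently small in terms of $m$, $\kappa$ and $\sigma$.
\end{enumerate}
Then, for $|a|\leq1/\rho$ and $|\omega|\leq R$, the quantities $s+\nu_jr$ and $1-H(r)+H(r)M$ are nonzero, and
\begin{equation}\label{eq:PR}
\re\frac{bT}{s+\vartheta}\geq-3-\frac1{2\kappa}\re\frac1{s+\vartheta}.
\end{equation}
\end{lem}

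\begin{thm}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Under Assumptions~\ref{ass:cost} and~\ref{ass:graph}, let $n\geq C\kappa$, $0<\lambda\leq n^{-2}$ and $m=\lfloor(n-3)/7\rfloor$. Then the generator \eqref{eq:gen} has order at most $n$ and is initialization-free, with exponential convergence, on every graph in $\GG(\lambda)$. Moreover,
\begin{equation}\label{eq:rate}
\delta(\G)\geq c\,n^2\lambda/\kappa^2
\end{equation}
holds on the one-node graph. For each $\sigma\in(0,1)$, it also holds on every graph in $\GG(\sigma)$, provided that $\lambda\leq\lambda_0(n,\kappa,\sigma)$ for a suitable $\lambda_0>0$.
\end{thm}

\pb For large $C$ we have $m\geq2/\e$ and $m\geq n/14$. Use case (a) of Lemma~\ref{lem:freq} for a graph in $\GG(\lambda)$, and case (b) for the rate on $\GG(\sigma)$. For the one-node graph, take $\rho$ and $\vartheta$ as in (b); the lemma is then not needed. In all cases,
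\[
\vartheta\leq\gamma/2,\qquad\rho^2(1+\vartheta)\geq1,\qquad\rho(1+g)\geq\rho(1+\vartheta)>1.
\]

\emph{Step 1: the linear part.} Its only feedback loop runs from $e$ through $\eta$ back to $e$, with return difference $1-H(r)+H(r)M$. With this loop open, the eigenvalues are $0$, $\omega/(1+g)$, $1/(1+g)$, $1/(1+\gamma)$ and $1-\tau_j(1-\omega)$. The last ones correspond to $s+\nu_jr=0$. By \eqref{eq:W} and Lemma~\ref{lem:freq}, the linear part has spectral radius less than $\rho$ on $\one^\perp$. Along $\one$, the $\eta_j$ are constant, all other eigenvalues have modulus less than $\rho$, and $T=1$.

\emph{Step 2: equilibria.} Apply the constant input $v^*=y^*\one-\nabla\tilde f(y^*\one)/\underline l$. By Step 1, the linear part has a steady state $\chi^*$ with the same averages of the $\eta_j$ as $\chi(0)$. In this steady state,
\[
L(e-\eta_j)=0,\qquad o=H(L/2)(v^*+\eta)-\eta=e-\eta.
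\]
Thus $Lo=0$ and $\one^\top o=\one^\top v^*=Ny^*$. Hence $z=Wo=y^*\one$, and $\chi^*$ is an equilibrium of \eqref{eq:gen}. The deviation $\tilde\chi=\chi-\chi^*$ stays in the subspace where all $\eta_j$ have zero average. There the linear part has spectral radius less than $\rho$.

\emph{Step 3: the nonlinearity.} We use a Zames--Falb multiplier \cite{zames} with exponential weights as in \cite{lessard}, and include the short argument. Put
\[
\tilde z=z-y^*\one,\qquad\phi=v^*-v,\qquad\psi=\tilde z-\phi/\kappa.
\]
By Assumption~\ref{ass:cost}, $\phi_i$ is a function of $\tilde z_i$ with slopes in $[0,\kappa-1]$. So $\phi_i$ and $\psi_i$ are nondecreasing in $\tilde z_i$ and vanish at zero. Let
\[
\mathcal V(t)=\sum_i\int_0^{\tilde z_i(t)}\psi_i\,\mathrm{d}\phi_i\geq0,
\]
and extend $\phi$ and $\mathcal V$ by zero to negative times. Monotonicity gives
\[
\psi(t)^\top\big(\phi(t)-\phi(t-k)\big)\geq\mathcal V(t)-\mathcal V(t-k),\qquad
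\psi(t)^\top\phi(t)\geq\mathcal V(t).
\]

Define $u=\gamma\frac{s+\vartheta}{s+\gamma}\phi$. As a power series in $a$, this multiplier is a positive multiple of $1-\sum_{k\geq1}h_ka^k$ with $h_k\geq0$. The series converges and is nonnegative at $a=\rho^{-2}$, so $\sum_kh_k\rho^{-2k}\leq1$. Up to the positive factor, $\psi(t)^\top u(t)$ is thus at least $\mathcal V(t)-\sum_kh_k\mathcal V(t-k)$. Summation gives
\begin{equation}\label{eq:iqc}
\sum_{t=0}^{t_1}\rho^{-2t}\psi(t)^\top u(t)\geq0\qquad\text{for all }t_1\geq0.
\end{equation}

\emph{Step 4: closing the loop.} By \eqref{eq:T}, $\psi=z^0-Yu$. Here $z^0$ is the free response of the linear part to $\tilde\chi(0)$, and
\[
Y=\frac{bT}{s+\vartheta}+\frac1\kappa\Big(\frac1\gamma+\frac{1-\vartheta/\gamma}{s+\vartheta}\Big).
\]
For $|a|\leq1/\rho$ we have $\re(s+\vartheta)>0$. So \eqref{eq:PR} gives $\re Y\geq1$ for $|\omega|\leq R$. The same holds along $\one$, where $bT/(s+\vartheta)=(1+\vartheta)/(s+\vartheta)-1$. The matrix $W$ leaves both $\one$ and $\one^\perp$ invariant. By (F1) and \eqref{eq:W}, the Hermitian part of $Y(a,W)$ is therefore at least $I$.

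Parseval's identity, causality and \eqref{eq:iqc} now yield
\[
\sum_{t=0}^{t_1}\rho^{-2t}|u(t)|^2\leq\sum_{t=0}^{t_1}\rho^{-2t}u(t)^\top z^0(t).
\]
So the weighted $\ell_2$ norm of $u$ is at most that of $z^0$. The maps from $u$ to $\phi$ and from $\phi$ to $\tilde\chi$ have all their poles inside the circle of radius $\rho$. Hence
\[
\sum_{t\geq0}\rho^{-2t}|\tilde\chi(t)|^2\leq C'|\tilde\chi(0)|^2,
\]
with $C'$ independent of the initial state.

In case (a), we apply this bound from every starting time. The tail sums of $|\tilde\chi|^2$ then decrease geometrically, which proves exponential convergence on $\GG(\lambda)$. In the other cases it gives $\delta(\G)\geq1-\rho\geq g/4$, and \eqref{eq:rate} follows from \eqref{eq:param}. \pe

Let $\delta_n^*(\lambda,\G)$ be the supremum sought in Section~\ref{sec:form}. For $n\geq C\kappa$ and every fixed graph $\G$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give
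\begin{equation}\label{eq:law}
\frac{c\,n^2}{\kappa^2}\leq\liminf_{\lambda\downarrow0}\frac{\delta_n^*(\lambda,\G)}{\lambda}
\leq\limsup_{\lambda\downarrow0}\frac{\delta_n^*(\lambda,\G)}{\lambda}\leq4n^2.
\end{equation}

\begin{rem}
The threshold $\lambda_0$ produced by the proof is very small, so \eqref{eq:gen} shows what is possible and is not offered as a practical design. On the one-node graph, the two bounds match for fixed $\kappa$ throughout $C\kappa\leq n\leq\lambda^{-1/2}$. On the worst graphs of $\GG(\lambda)$, we claim exponential convergence but no particular rate.
\end{rem}

\subsection{Optimal output consensus}

Now consider the agents of \cite{tang},
\[
x_i(t+1)=Ax_i(t)+Bu_i(t)+Ew_i(t),\qquad w_i(t+1)=Sw_i(t),\qquad y_i=Cx_i.
\]
Theorem~\ref{thm:lower} applies to any controller, embedded or not, whose closed loop with $w_i=0$ satisfies Assumption~\ref{ass:linear}. The order $n$ then counts plant and controller states together. For the converse we use the embedded design of \cite{tang} with deadbeat gains.

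\begin{thm}\label{thm:plant}
Suppose that $(C,A,B)$ is minimal, that $(x_i,w_i)$ is observable from $y_i$, and that the regulator equations
\[
X_1=AX_1+BU_1,\quad CX_1=1,\quad X_2S=AX_2+BU_2+E,\quad CX_2=0
\]
are solvable. Choose $K$ with $A+BK$ nilpotent, and let $(\hat x_i,\hat w_i)$ come from a deadbeat observer. Let $z_i$ come from the generator of Theorem~\ref{thm:upper}. Then the control
\[
u_i=K\hat x_i+(U_1-KX_1)z_i+(U_2-KX_2)\hat w_i
\]
gives $y_i\to y^*$ from every initial state, on every graph in $\GG(\lambda)$. Trajectories are bounded whenever the $w_i$ are. With $w_i=0$, the closed loop has order at most $n+2\dim x_i+\dim w_i$ and the same margin as the generator.
\end{thm}

\pb After finitely many steps the estimates are exact. From then on, $\bar x_i=x_i-X_1y^*-X_2w_i$ obeys
\[
\bar x_i(t+1)=(A+BK)\bar x_i(t)+B(U_1-KX_1)(z_i(t)-y^*),
\]
and $y_i-y^*=C\bar x_i$. By nilpotency, $\bar x_i(t)$ is eventually a fixed linear combination of the last $\dim x_i$ values of $z_i-y^*$. All claims follow from Theorem~\ref{thm:upper}. \pe

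\section{An Example}\label{sec:ex}

The generator of \cite{tang} has order two:
\begin{align*}
z(t+1)&=z(t)-\gamma\big(\alpha\nabla\tilde f(z(t))+\beta Lz(t)+L\Lambda(t)\big),\\
\Lambda(t+1)&=\Lambda(t)+\gamma\alpha\beta Lz(t),
\end{align*}
where $\alpha,\beta,\gamma>0$ are now free gains. Its matrix $\sA_0$ has the eigenvalues $1$ and $1-\gamma\alpha\underline l$. If it works on all of $\GG(\lambda)$ and $\gamma\alpha\underline l\leq1$, then Theorem~\ref{thm:lower} forces $\gamma\alpha\underline l\leq16\lambda$.

The failure caused by an optimistic tuning can be seen by hand. The directed ring with $N$ nodes and unit weights has $\lambda_2=1-\cos(2\pi/N)$ and the Laplacian eigenvalue $\mu=1-e^{2\pi\mathrm{i}/N}$. For the costs in Assumption~\ref{ass:linear}, the corresponding closed-loop eigenvalues are $1+\gamma p$, where
\[
p^2+(\alpha\underline l+\beta\mu)p+\alpha\beta\mu^2=0.
\]
The two roots satisfy
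\[
\re\Big(\frac1{p_1}+\frac1{p_2}\Big)=\frac{\alpha\underline l(1-\lambda_2)-\beta\lambda_2}{\alpha\beta|\mu|^2}.
\]
If $\lambda_2<\alpha\underline l/(\alpha\underline l+\beta)$, one root has positive real part, and the generator is unstable for every $\gamma>0$.

The simulation in \cite{tang} uses $\alpha=1$ and $\beta=15$ on a ring of four agents. With the costs $(y-c_i)^2$, these gains are unstable on every such ring with at least $13$ agents. This does not contradict \cite[Lemma 2]{tang}, whose conditions they do not meet.

\section{Conclusions}\label{sec:con}

A linear time-invariant initialization-free protocol on balanced digraphs is slowed on every graph by the worst connectivity $\lambda$ that it must tolerate. With $n$ states per agent and one exchange per step, its margin is at most $4n^2\lambda$. For fixed $\kappa$ and $n\geq C\kappa$, this order is attained on every fixed graph as $\lambda\to0$. We leave open the sharp dependence on $\kappa$, and the behavior on graphs with several nodes when $n$ grows like a power of $1/\lambda$.

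\section{Appendix: Proof of Lemma \ref{lem:freq}}

\noindent\textbf{Case (a).} Here $\re s\geq0$, $\re r\geq\lambda/4$, $|r|\leq2$ and $|b|\leq1$. In particular $s+\nu_jr\neq0$. All $O(\cdot)$ constants in this case are absolute.

\emph{The chain.} For any $r$ with $\re r\geq0$ we have $|\xi|\leq1$, so
\[
\Big|\sum_{k=1}^m\xi^k\Big|\leq\frac{2|\xi|}{|1-\xi|}\leq\frac{2g}{|r+\theta|}.
\]
Since $g=\e m\theta$ and $|r+\theta|\geq\max\{|r|,\theta\}$, it follows that
\begin{equation}\label{eq:Q}
|Q(r)|\leq\frac{4\e^2\theta^2}{|r+\theta|^2},\qquad
H(r)=\frac{\theta+rQ(r)}{r+\theta}=\frac{\theta}{r+\theta}\big(1+O(\e^2)\big).
\end{equation}
These estimates also hold with $s$ in place of $r$. With $u=r/\theta$, they give
\[
\Phi:=\frac{1-H(r)}{H(r)}=\frac{r(1-Q(r))}{\theta+rQ(r)}=u\big(1+O(\e^2)\big).
\]

\emph{The bank.} Let $M_m(x)=\frac1m\sum_j(1+\nu_jx)^{-1}$. The empirical distribution function of the $\nu_j$ differs from that of $\Pi$ by at most $1/(2m)$. With $\varphi=|\Arg x|<\pi$, integration by parts gives
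\[
|M_m(x)-M_0(x)|\leq\frac1{2m}\int_0^\infty\frac{|x|\,\mathrm{d}\nu}{|1+\nu x|^2}=\frac1{2m}\,\frac{\varphi}{\sin\varphi},
\]
where the last ratio equals $1$ for $\varphi=0$. In particular $M_m(1)=1+O(\e)$.

For $s\neq0$ take $x=r/s$, so that $M=M_m(x)/M_m(1)$. Since $\varphi\leq\pi/2+|\Arg r|$, we have
\[
\frac{\varphi}{\sin\varphi}\leq\frac{\pi|r|}{\re r}\leq\frac{4\pi|r|}{\lambda}.
\]
Put $\widetilde M=M_0(x)/M_m(1)$, and $\widetilde M=0$ if $s=0$. Using $\theta=\e m\lambda$, we obtain
\begin{equation}\label{eq:M}
M=\widetilde M+O(\e)|u|,\qquad|\widetilde M|\leq2,\qquad|\Arg\widetilde M|\leq\pi\e^2/2\ \text{ if }\widetilde M\neq0.
\end{equation}

\emph{The averaging loop.} For small $\e$, the angle between $u$ and $\widetilde M$ is at most $2\pi/3$. Hence $|u+\widetilde M|\geq(|u|+|\widetilde M|)/2$, and
\[
\Phi+M=(u+\widetilde M)(1+O(\e))\neq0.
\]
So the return difference $H(r)(\Phi+M)$ is nonzero. Furthermore,
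\[
G=\frac M{\Phi+M}=\frac{\widetilde M}{u+\widetilde M}+O(\e).
\]
By \eqref{eq:M}, $\re(\widetilde M\bar u)\geq-O(\e^2)|\widetilde M||u|$. Together with $|r|\leq2$ and $\theta\leq\e$, this gives
\begin{equation}\label{eq:G}
G=O(1),\qquad\re G\geq-O(\e),\qquad rG=O(\theta)+O(\e)=O(\e).
\end{equation}

\emph{Low frequencies: $|s|<\e\theta$.} Here $H(s)=1+O(\e)$, $sF(r)=O(\e)$ and $H(r)=O(1)$. By \eqref{eq:T} and \eqref{eq:G},
\[
bT=(1-r)T=G+O(\e).
\]
Also $(s+\theta)^{-1}=(1+O(\e))/\theta$. Therefore
\begin{equation}\label{eq:low}
\re\frac{bT}{s+\theta}\geq-O(\e)\re\frac1{s+\theta}.
\end{equation}

\emph{High frequencies: $|s|\geq\e\theta$.} Put $T_0=H(r)+sF(r)$. Then
\[
\frac{T_0}{s+\theta}=\frac1{r+\theta}+Q(r)\Big(\frac1{s+\theta}-\frac1{r+\theta}\Big).
\]
By \eqref{eq:Q}, the last term has modulus at most $8\e^2\theta/|r+\theta|^2\leq\re(r+\theta)^{-1}$. Thus $T_0/(s+\theta)$ has nonnegative real part and modulus at most $2/|r+\theta|$. Since $b=1-r$,
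\[
\re\frac{bT_0}{s+\theta}\geq-2.
\]

Next, the derivative of $y\mapsto(1+y)^{-\e^2}$ has modulus at most $\e^2$ on $\re y\geq0$. Hence $|M_0(x)-1|\leq\e^2|x|^{1/2}$. As $|x|\leq|u|/\e$, \eqref{eq:M} gives $M-1=O(\e)(1+|u|)$. By \eqref{eq:Q}, $H(r)=O(1)/(1+|u|)$. Consequently
\[
G-H(r)=(1-G)H(r)(M-1)=O(\e).
\]
Applying \eqref{eq:Q} to $H(s)$, we find
\[
\Big|\frac{b(T-T_0)}{s+\theta}\Big|\leq O(\e)\frac{\theta}{|s+\theta|^2}\leq O(\e)\re\frac1{s+\theta}.
\]
So \eqref{eq:low} holds in this range with an additional term $-2$ on the right. Choosing $c_0$ so small that these $O(\e)$ factors are at most $1/(2\kappa)$ proves \eqref{eq:PR}.

\medskip
\noindent\textbf{Case (b).} Fix $m$, $\kappa$ and $\sigma$, and let $\lambda\to0$, so that $g\to0$. Implied constants may now depend on $m$, $\kappa$ and $\sigma$. The $\nu_j$ do not depend on $\lambda$.

For small $\lambda$ we have $\re s\geq-g/2$ and $\re r\geq\sigma/8$. So $s+\nu_jr$ is bounded away from zero and $M=O(1)$. From \eqref{eq:FH},
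\[
Q(r)=O(g^2),\qquad F(r)=1/r+O(g),\qquad H(r)=O(g).
\]
Hence the return difference is $1+O(g)\neq0$, and $G=O(g)$. Moreover $|\xi(s)|\leq2$, so $H(s)=O(1)$. It follows that $T=(s+g)/r+O(g)$.

We have $\re(b/r)=\re(1/r)-1\geq-1$. For some $C_1=C_1(m,\kappa,\sigma)$, therefore,
\[
\re\frac{bT}{s+g}\geq-1-\frac{C_1g}{|s+g|}\geq-1-\kappa C_1^2g-\frac{g}{4\kappa|s+g|^2}.
\]
Finally, $\re(s+g)^{-1}\geq g/(2|s+g|^2)$, and $\kappa C_1^2g\leq2$ for small $\lambda$. This proves \eqref{eq:PR}. \pe

\end{document}
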